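\documentclass[letterpaper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[authoryear,round,comma]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\inv}{^{-1}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\toprob}{\overset{P}{\to}}
\newcommand{\todist}{\overset{d}{\to}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\trace}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\normalfont A Direct Proof of the Limit Theorem\\ for Ridge Regularized VAR Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
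\maketitle

\renewcommand{\abstractname}{\vspace{-\baselineskip}}
\begin{abstract}
\textbf{Abstract:}
The ridge estimator of a stable vector autoregression is consistent and asymptotically normal under penalties of order $T^{-1/2}$. In this work, that theorem is derived from one scalar recursion for a characteristic function. A quadratic correction term cancels the serial dependence, so that all the required limits are obtained together in about a page. No law of large numbers, ergodic theorem or central limit theorem is invoked, and there is no truncation, blocking or stopping argument. The penalty and its centering may depend on the data, and the innovations need only two moments.
\end{abstract}

\section{Introduction}

While the asymptotic distribution of the ridge estimator in a vector autoregression (VAR) is known from Theorem~1 of \cite{ballarin}, its derivation rests on a good deal of theory for dependent processes. The original proof obtains the limit of the sample covariance from ergodicity. For the Gaussian limit it refers to Proposition~3.1 of \cite{lutkepohl}, which is the unpenalized case of the same statement. This paper proves the whole theorem, the unpenalized case included, by a small modification of the textbook proof of the central limit theorem (CLT) for independent variables.

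First, I handle the three sample moments on which the theorem depends through their joint characteristic function. The two laws of large numbers and the CLT then become a single claim.

Second, I insert a factor $1+z_t'Pz_t/T$ in that characteristic function, where $z_t$ is the vector of lags and $P$ solves a Lyapunov equation. The factor does not affect the limit. Its effect is that each new observation multiplies the function by the same number $1+\kappa/T$, up to an error $o(1/T)$, as happens with independent data. The claim reduces to $(1+\kappa/T)^T\to e^\kappa$.

Lastly, I show that one more term in the factor gives the joint limit of the coefficient and innovation covariance estimators, which is the result used for impulse response inference.

\paragraph{Related Literature.}

The results proved here are known, and the contribution is the proof. The ridge theorems are due to \cite{ballarin}, who builds on the regression analysis of \cite{knightfu}. I keep his algebraic decomposition of the estimation error. The limits of the sample moments go back to \cite{mannwald}, and the sufficiency of two moments to \cite{anderson59,anderson71}.

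Regarding proofs, I know of two established routes. \citet[Section~5.5]{anderson71} truncates the moving average representation and applies a CLT for $m$-dependent sequences. The other route, followed by \citet[Chapter~11]{hamilton}, combines a law of large numbers for dependent data with a martingale CLT. Its shortest form uses the ergodic theorem and the CLT of \cite{billingsley} and \cite{ibragimov}.

Finally, the correction factor is an instance of the perturbed test function method of \cite{kurtz} and \cite{psv}. It is built from a solution of Poisson's equation, which \cite{gordin} used to reduce Markov chain CLTs to the martingale CLT. \cite{phillipssolo} use related decompositions for the sample moments of linear processes. The closest argument I know is that of \citet[Section~3.1]{srikant}, who obtains convergence rates for Markov chains by solving Poisson's equation for a conditional covariance within a Lindeberg--Stein argument. I am not aware of an earlier derivation of the VAR limit theory from the single recursion given below.

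\paragraph{Outline.}

Section~\ref{sec:model} sets up the estimator. Section~\ref{sec:inference} states the results and explains the idea of the proof, which Section~\ref{sec:comparison} compares with earlier arguments. Section~\ref{sec:end} closes with the scope of the method. Complete proofs are in the Appendix.

\paragraph{Notation.}

I write $\norm{\cdot}$ for the Euclidean and spectral norms, $\vect$ for column stacking, $\otimes$ for the Kronecker product and $\im$ for the imaginary unit. A prime denotes transposition without conjugation. Expectation given the innovations up to time $t$ is $\E_t$. All limits are taken as $T\to\infty$.

\section{Ridge Regularized VAR Estimation}\label{sec:model}

Fix $K,p\geq1$ and consider the $\Real^K$-valued process
\begin{equation}\label{eq:var}
y_t=A_1y_{t-1}+\dots+A_py_{t-p}+u_t .
\end{equation}
The stacked vector $z_t=(y_t',\dots,y_{t-p+1}')'$ obeys
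\begin{equation}\label{eq:companion}
z_t=\A z_{t-1}+Ju_t,
\end{equation}
where $\A$ is the companion matrix of $B=(A_1,\dots,A_p)$ and $J=(I_K,0,\dots,0)'$. With $Y=(y_1,\dots,y_T)$, $Z=(z_0,\dots,z_{T-1})$ and $U=(u_1,\dots,u_T)$, the sample satisfies $Y=BZ+U$. Put $\bm\beta=\vect(B)$ and $\hat\Gamma=T\inv ZZ'$.

Take a diagonal positive semi-definite penalty $\Lambda\in\Real^{K^2p\times K^2p}$ and a centering $\bm\beta_0\in\Real^{K^2p}$. Both may be random and may depend on $T$ and on the sample. The ridge estimator is
\begin{equation}\label{eq:ridge}
\hat{\bm\beta}^R=\vect(\hat B^R)
=\big(\hat\Gamma\otimes I_K+\Lambda\big)\inv\big(T\inv\vect(YZ')+\Lambda\bm\beta_0\big).
\end{equation}
It can be given any value when the inverse does not exist, an event whose probability will tend to zero. The residuals $\hat U=Y-\hat B^RZ$ yield the covariance estimator $\hat\Sigma_u^R=T\inv\hat U\hat U'$.

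\section{Standard Inference}\label{sec:inference}

In this section, I state the limit theorem and the lemma that carries its probabilistic content. Two conditions on the model are needed.

\paragraph{Assumptions}
\begin{itemize}
\item[A.] The innovations $u_t$ are i.i.d.\ with mean zero and a finite, positive definite covariance matrix $\Sigma_u$.
\item[B.] The polynomial $\det(I_K-\sum_{j=1}^pA_j\zeta^j)$ has no complex root with $\abs\zeta\leq1$.
\end{itemize}

As in \cite{ballarin}, $y_t$ is the stationary solution of \eqref{eq:var} and $\Gamma=\E[z_tz_t']$. His assumptions imply A and B. He further requires finite fourth moments, which are not needed for Theorem~\ref{th:main}, and positive definiteness of $\Gamma$, which is automatic (Appendix~\ref{app:stationary}). Starting the process from arbitrary initial values changes nothing (Appendix~\ref{app:initial}).

\begin{theorem}[\citealp{ballarin}, Theorem~1]\label{th:main}
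Under Assumptions A--B, suppose that $\sqrt T\Lambda\toprob\Lambda_0$ and $\bm\beta_0\toprob\underline{\bm\beta}_0$ for non-random $\Lambda_0$ and $\underline{\bm\beta}_0$. Set $\bm\mu=(\Gamma\inv\otimes I_K)\Lambda_0(\underline{\bm\beta}_0-\bm\beta)$. Then
\begin{itemize}
\item[\textnormal{(a)}] $\hat\Gamma\toprob\Gamma$,
\item[\textnormal{(b)}] $\hat{\bm\beta}^R\toprob\bm\beta$,
\item[\textnormal{(c)}] $\hat\Sigma_u^R\toprob\Sigma_u$,
\item[\textnormal{(d)}] $\sqrt T(\hat{\bm\beta}^R-\bm\beta)\todist\mathcal N(\bm\mu,\Gamma\inv\otimes\Sigma_u)$.
\end{itemize}
\end{theorem}

\begin{remark}
The original statement prints the mean as $\Gamma\inv\Lambda_0(\underline{\bm\beta}_0-\bm\beta)$. Since $\Gamma$ has order $Kp$ and $\Lambda_0$ has order $K^2p$, the first factor must be read as $\Gamma\inv\otimes I_K$.
\end{remark}

The same proof covers the two cases without asymptotic bias.

\begin{corollary}[\citealp{ballarin}, Theorem~2]\label{cor:zero}
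Under Assumptions A--B, conclusions \textnormal{(a)--(d)} hold with $\bm\mu=0$ if either \textnormal{(i)} $\Lambda=o_P(T^{-1/2})$ and $\bm\beta_0=O_P(1)$, or \textnormal{(ii)} $\Lambda=O_P(T^{-1/2})$ and $\bm\beta_0\toprob\bm\beta$.
\end{corollary}

\subsection{Sample Moments}

Besides $\hat\Gamma$, the estimation errors involve the two moments
\[
\tilde\Sigma_u=T\inv UU',\qquad \bm\xi=T^{-1/2}\vect(UZ').
\]
Theorem~\ref{th:main} follows by a few lines of algebra from their limits.

\begin{lemma}\label{lem:moments}
Under Assumptions A--B, $\hat\Gamma\toprob\Gamma$, $\tilde\Sigma_u\toprob\Sigma_u$ and $\bm\xi\todist\mathcal N(0,\Gamma\otimes\Sigma_u)$.
\end{lemma}

To see the idea, consider the scalar model $y_t=ay_{t-1}+u_t$, with $\E[u_t^2]=\sigma^2$ and $\Gamma=\sigma^2/(1-a^2)$. Here $\bm\xi$ is the normalized sum of $s_t=y_{t-1}u_t$. The usual proof of the CLT expands the characteristic function one summand at a time. It fails here only because the conditional variance $\E_{t-1}[s_t^2]=\sigma^2y_{t-1}^2$ is random. However, the model equation gives
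\[
\E_{t-1}\big[s_t^2+\Gamma(y_t^2-y_{t-1}^2)\big]=\Gamma\sigma^2 .
\]
Thus, adding a telescoping term makes the conditional variance exactly constant. The correction factor in Appendix~\ref{app:moments} supplies that term, and does the same for the summands of $\hat\Gamma$.

\subsection{Joint Inference}

Structural impulse responses depend on both $\bm\beta$ and $\Sigma_u$, so inference on them calls for a joint limit.

\begin{theorem}[\citealp{ballarin}, Theorem~3]\label{th:joint}
In the setting of Theorem~\ref{th:main} or Corollary~\ref{cor:zero}, suppose also that $\E\norm{u_t}^4<\infty$, and let $\Omega$ be the covariance matrix of $\vect(u_tu_t')$. Then
\[
\sqrt T\begin{bmatrix}\hat{\bm\beta}^R-\bm\beta\\ \vect(\hat\Sigma_u^R-\Sigma_u)\end{bmatrix}
\todist
\mathcal N\left(\begin{bmatrix}\bm\mu\\0\end{bmatrix},
\begin{bmatrix}\Gamma\inv\otimes\Sigma_u&0\\0&\Omega\end{bmatrix}\right).
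\]
\end{theorem}

\section{Comparison with Earlier Proofs}\label{sec:comparison}

The step from Lemma~\ref{lem:moments} to Theorem~\ref{th:main} is common to all approaches. They differ in what the lemma requires, as Table~\ref{tab:tools} shows.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Ingredients in Proofs of Lemma~\ref{lem:moments}}\label{tab:tools}
\begin{tabular}{l p{0.35\linewidth} p{0.39\linewidth}}
\toprule
Route & Limits of $\hat\Gamma$ and $\tilde\Sigma_u$ & Limit of $\bm\xi$\\
\midrule
Truncation & I.i.d.\ law of large numbers; bounds on cross terms & CLT for $m$-dependent sequences; truncation bound; interchange of limits\\
Martingale & Ergodicity of the VAR; ergodic theorem & Martingale CLT, again using ergodicity\\
\midrule
This paper & \multicolumn{2}{l}{Identity \eqref{eq:key} and one Taylor expansion, for all three limits}\\
\bottomrule
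\end{tabular}
\end{table}

The martingale route is brief when its two theorems are quoted, but these theorems contain the difficulty. Standard proofs of the martingale CLT include a Taylor expansion like the one used here. They also need a law of large numbers for the accumulated variance, and a device such as stopping to control its randomness; see \citet[Chapter~3]{hallheyde}. Identity \eqref{eq:key} replaces both. The truncation route passes through the i.i.d.\ CLT, and hence through the same expansion, and then adds two approximations: one by blocks and one by finite moving averages. Neither is needed here.

\section{Conclusion}\label{sec:end}

In this paper, I have derived the limit theorem for ridge VAR estimation from a single recursion. Serial dependence is dealt with in one identity, which is checked by substituting the model equation in a quadratic form. The simplification comes from the linear dynamics and the constant conditional variance of the innovations, which make the correction explicit. For models with general conditional heteroskedasticity, martingale limit theory remains the more flexible tool.

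\appendix
\newpage
\begin{center}\LARGE Appendix\end{center}

\section{Preliminaries}

\subsection{Convergence in Distribution}

Apart from dominated convergence, the proofs use two general facts \citep[Chapter~2]{vdv}.
\begin{itemize}
\item \emph{L\'evy's continuity theorem.} If the characteristic functions of random vectors $v_T$ converge pointwise to that of $v$, then $v_T\todist v$.
\item \emph{Slutsky's theorem.} Convergence in distribution to a constant is convergence in probability. If $v_T\todist v$, $w_T\toprob w$ for a constant $w$, and $f$ is almost surely continuous at $(v,w)$, then $f(v_T,w_T)\todist f(v,w)$.
\end{itemize}

\subsection{The Stationary Solution}\label{app:stationary}

Since $\det(I_{Kp}-\zeta\A)=\det(I_K-\sum_jA_j\zeta^j)$, Assumption~B places the eigenvalues of $\A$ in the open unit disc. Hence $\norm{\A^j}$ decays geometrically, and the stationary solution of \eqref{eq:companion} is the $L^2$-convergent series $z_t=\sum_{j\geq0}\A^jJu_{t-j}$. In particular, $z_t$ has mean zero and finite variance, $u_t$ is independent of $z_{t-1}$, and the law of $(z_{t-1},u_t)$ does not depend on $t$.

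To see that $\Gamma$ is positive definite, let $v=(v_1',\dots,v_p')'\neq0$ have first non-zero block $v_j$. Then $v'z_t$ equals $v_j'u_{t-j+1}$ plus a function of earlier innovations, so $v'\Gamma v\geq v_j'\Sigma_uv_j>0$.

\section{Proofs}

\subsection{Sample Moments}\label{app:moments}

\paragraph{Proof of Lemma~\ref{lem:moments}}

\begin{proof}
Fix real matrices $C$, $D$ and $H$ of sizes $K\times Kp$, $Kp\times Kp$ and $K\times K$, and put
\[
s_t=u_t'Cz_{t-1},\qquad
q_t=z_{t-1}'Dz_{t-1}+u_t'Hu_t,\qquad
x_t=\frac{s_t}{\sqrt T}+\frac{q_t}{T}.
\]
Let $S_0=0$ and $S_t=x_1+\dots+x_t$. Then $S_T=\vect(C)'\bm\xi+\trace(D\hat\Gamma)+\trace(H\tilde\Sigma_u)$ is a general linear combination of the entries of the three moments. As $u_t$ is independent of the past, $\E_{t-1}[s_t]=0$ and $\E[s_t^2]<\infty$. The variable $g_t=\im q_t-s_t^2/2$ is thus integrable, with mean
\[
\kappa=\im\trace(D\Gamma)+\im\trace(H\Sigma_u)-\tfrac12\vect(C)'(\Gamma\otimes\Sigma_u)\vect(C).
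\]
The characteristic function of the claimed joint limit is $e^\kappa$. By L\'evy's theorem, it suffices to prove that $\E[e^{\im S_T}]\to e^\kappa$.

\medskip\noindent\emph{Step 1: Correction.} Define
\[
Q=\im D-\tfrac12C'\Sigma_uC,\qquad P=\sum_{j\geq0}(\A')^jQ\A^j,\qquad h_t=z_t'Pz_t ,
\]
so that $P=Q+\A'P\A$ and $h_t$ is integrable. By \eqref{eq:companion},
\[
\E_{t-1}[g_t+h_t]=z_{t-1}'(Q+\A'P\A)z_{t-1}+\im\trace(H\Sigma_u)+\trace(J'PJ\Sigma_u).
\]
The right side is $h_{t-1}$ plus a constant. Taking expectations and using $\E[h_t]=\E[h_{t-1}]$ identifies the constant:
\begin{equation}\label{eq:key}
\E_{t-1}[g_t+h_t]=\kappa+h_{t-1}.
\end{equation}

\medskip\noindent\emph{Step 2: Expansion.} Write
\begin{equation}\label{eq:taylor}
e^{\im x_t}\Big(1+\frac{h_t}{T}\Big)=1+\frac{\im s_t}{\sqrt T}+\frac{g_t+h_t+r_t}{T},
\end{equation}
where
\[
r_t=T\Big(e^{\im x_t}-1-\frac{\im s_t}{\sqrt T}\Big)-g_t+(e^{\im x_t}-1)h_t .
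\]
Since $e^{\im x}=1+\im x-x^2/2+O(\abs x^3)$, one has $r_1\to0$ pointwise as $T\to\infty$. The inequality $\lvert e^{\im(a+b)}-1-\im a\rvert\leq\abs b+a^2/2$ for real $a,b$ gives $\abs{r_1}\leq2\abs{q_1}+s_1^2+2\abs{h_1}$, an integrable bound free of $T$. Therefore $\E\abs{r_1}\to0$ by dominated convergence. By stationarity, $\E\abs{r_t}=\E\abs{r_1}$ for every $t$.

\medskip\noindent\emph{Step 3: Recursion.} Let $\psi_t=\E[e^{\im S_t}(1+h_t/T)]$. Multiply \eqref{eq:taylor} by $e^{\im S_{t-1}}$ and take expectations. From $\E_{t-1}[s_t]=0$ and \eqref{eq:key},
\[
\psi_t=\E\Big[e^{\im S_{t-1}}\Big(1+\frac{\kappa+h_{t-1}+r_t}{T}\Big)\Big]
=\Big(1+\frac\kappa T\Big)\psi_{t-1}+\frac1T\,\E\Big[e^{\im S_{t-1}}\Big(r_t-\frac{\kappa h_{t-1}}{T}\Big)\Big].
\]
Iterate over $t=1,\dots,T$. As $\abs{1+\kappa/T}^j\leq e^{\abs\kappa}$ for $0\leq j\leq T$,
\[
\abs{\psi_T-\Big(1+\frac\kappa T\Big)^T\psi_0}\leq e^{\abs\kappa}\Big(\E\abs{r_1}+\frac{\abs\kappa\E\abs{h_0}}{T}\Big)\to0 .
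\]
Finally, $\psi_0$ and $\psi_T$ differ from $1$ and $\E[e^{\im S_T}]$, respectively, by at most $\E\abs{h_0}/T$. Hence $\E[e^{\im S_T}]\to e^\kappa$.
\end{proof}

\subsection{Ridge Asymptotic Theory}

\paragraph{Proof of Theorem~\ref{th:main} and Corollary~\ref{cor:zero}}

\begin{proof}
Claim (a) is part of Lemma~\ref{lem:moments}. Under each set of hypotheses, $\Lambda\toprob0$ and $\sqrt T\Lambda(\bm\beta_0-\bm\beta)\toprob(\Gamma\otimes I_K)\bm\mu$. Thus $\hat\Gamma\otimes I_K+\Lambda$ converges in probability to the invertible matrix $\Gamma\otimes I_K$. With probability tending to one it is itself invertible, and substituting $Y=BZ+U$ in \eqref{eq:ridge} gives
\begin{equation}\label{eq:error}
\sqrt T(\hat{\bm\beta}^R-\bm\beta)=\big(\hat\Gamma\otimes I_K+\Lambda\big)\inv\big(\bm\xi+\sqrt T\Lambda(\bm\beta_0-\bm\beta)\big).
\end{equation}
By Lemma~\ref{lem:moments} and Slutsky's theorem, the limit is normal with mean $\bm\mu$ and covariance $(\Gamma\inv\otimes I_K)(\Gamma\otimes\Sigma_u)(\Gamma\inv\otimes I_K)=\Gamma\inv\otimes\Sigma_u$. This is (d), and (b) follows.

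For (c), both $\Delta=\hat B^R-B$ and $T\inv UZ'$ are $O_P(T^{-1/2})$. Since $\hat U=U-\Delta Z$,
\begin{equation}\label{eq:resid}
\hat\Sigma_u^R-\tilde\Sigma_u=\Delta\hat\Gamma\Delta'-\Delta\frac{ZU'}{T}-\frac{UZ'}{T}\Delta'=O_P(T\inv),
\end{equation}
and $\tilde\Sigma_u\toprob\Sigma_u$ by Lemma~\ref{lem:moments}.
\end{proof}

\section{Extensions}

\subsection{Joint Inference}

\paragraph{Proof of Theorem~\ref{th:joint}}

\begin{proof}
Fix also $N\in\Real^{K\times K}$ and let $w_t=u_t'Nu_t-\trace(N\Sigma_u)$. In the proof of Lemma~\ref{lem:moments}, take $D=0$ and $H=0$, and redefine $s_t=u_t'Cz_{t-1}+w_t$. Then
\[
S_T=\vect(C)'\bm\xi+\vect(N)'\sqrt T\vect(\tilde\Sigma_u-\Sigma_u).
\]
Again $\E_{t-1}[s_t]=0$, and $\E[s_t^2]<\infty$ by the fourth moment condition. With $\ell'=-\E[w_tu_t']C$, the variable $g_t=-s_t^2/2$ satisfies
\[
\E_{t-1}[g_t]=z_{t-1}'Qz_{t-1}+\ell'z_{t-1}-\tfrac12\E[w_t^2].
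\]
As $\E[z_{t-1}]=0$, its mean is
\[
\kappa=-\tfrac12\vect(C)'(\Gamma\otimes\Sigma_u)\vect(C)-\tfrac12\vect(N)'\,\Omega\vect(N).
\]
Identity \eqref{eq:key} now holds for $h_t=z_t'Pz_t+\ell'(I-\A)\inv z_t$, because $I+(I-\A)\inv\A=(I-\A)\inv$. Steps 2 and 3 apply unchanged. Hence $\bm\xi$ and $\sqrt T\vect(\tilde\Sigma_u-\Sigma_u)$ converge jointly to independent centered normal vectors with covariances $\Gamma\otimes\Sigma_u$ and $\Omega$. The claim follows from \eqref{eq:error}, \eqref{eq:resid} and Slutsky's theorem.
\end{proof}

\subsection{Initial Values}\label{app:initial}

Let $z_t^*$ solve \eqref{eq:companion} for $t\geq1$ from an arbitrary random vector $z_0^*$. Let $z_t$ be the stationary solution driven by the same $u_1,u_2,\dots$, constructed on an enlarged probability space if necessary. Then $z_t^*-z_t=\A^t(z_0^*-z_0)$. The series
\[
\sum_{t\geq0}\norm{\A^t}\big(\norm{z_t}+\norm{u_{t+1}}+\norm{\A^t}\big)
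\]
has finite mean, so it is finite almost surely. Replacing $z_t$ by $z_t^*$ therefore changes $ZZ'$ and $UZ'$ by amounts that are almost surely bounded in $T$. These vanish after division by $T$ and $\sqrt T$, so the sample moments keep their joint limits. Since \eqref{eq:error} and \eqref{eq:resid} do not use stationarity, all the results remain valid, with $\Gamma$ the covariance matrix of the stationary solution.

\end{document}
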